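# The Reliability Margin Needed for Faster Learning in Post Classes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The consistency problem for the Post class $F_8^\mu$, with $N$ true vectors and $n$ variables, is solvable in time $O(nN^\mu)$ for fixed $\mu$. We ask when the exponent can be lowered if the test is allowed a margin: it must reject data inconsistent with $F_8^\mu$, but need only accept data consistent with the smaller class $F_8^\nu$. It is shown that any margin $\nu=\Omega(\log n)$ lowers the exponent. The main result is that a margin $\nu=o(\log n)$ gives no better exponent than the exact Orthogonal Vectors problem in logarithmic dimension. Under the Orthogonal Vectors hypothesis, the threshold is therefore of order $\log n$ for every fixed $\mu\ge2$. Earlier lower bounds fell short of this order by a factor of at least $\log\log n$.

## 1 Introduction

In the consistency problem we are given sets $T$ and $F$ of true and false vectors, and must decide whether some function from a prescribed class agrees with them [3]. Shmulevich and Gabbouj [15] studied it for the Post class $F_8^\mu$, in which any $\mu$ true vectors have a common unit coordinate, and for its monotone and dual variants. They gave an $O(n|T|^\mu)$ test for fixed $\mu$, and proved co-NP-completeness when $\mu$ is part of the input. Fitting by formulas and best-fit extensions have since been classified for all Post classes by ten Cate [4].

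The parameter $\mu$ measures reliability, and data may be more reliable than the user requires. This suggests a relaxed test, which only has to separate reliability $\nu$ from failure of reliability $\mu$. The relaxed problem is the gap version of Set Cover with $N=|T|$ sets and $n$ elements. The greedy algorithm solves it quickly when $\nu>\mu\ln n$. Lin [11] asked what approximation can be achieved in time $N^{\mu-\delta}$.

For that running time, Karthik, Laekhanukit and Manurangsi [10] and Lin [11] excluded margins that are fractional powers of the logarithm, under the Strong Exponential Time Hypothesis (SETH). Lin and Zheng [12] and Guruswami and Ren [8] reached the order $\log n/\log\log n$ against fixed-parameter algorithms. For $n=\rho\log N$, the margin in [12] is of order $\log\rho/\log\log\rho$. That paper also obtains a near-logarithmic bound against time $N^{\varepsilon\mu}$, for a small $\varepsilon$, from the Orthogonal Vectors hypothesis. To our recollection, an earlier version excluded margin $o(\log n/\log\log n)$ in time $N^{\mu-\delta}$ under SETH.

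We obtain a margin of order $\log n$, and more generally $\log\rho$, with arbitrarily small loss in the exponent. This holds for each fixed $\mu$, including $\mu=2$. Together with a matching algorithm, it answers Lin's question, under the Orthogonal Vectors hypothesis, for guarantees expressed in terms of the universe size $n$. The hard instances have $n\le\log^2N$, so the question remains open for guarantees expressed in terms of the total input length. A refutation of the Exponential Time Hypothesis has been announced (see [12]). We use neither it nor SETH, and all our theorems are unconditional; only the final corollary needs a hypothesis.

Section 2 fixes the notation, and Section 3 interprets the margin. The results and their proofs are in Section 4.

## 2 Definitions and notation

Let $E^n=\{0,1\}^n$. We write $\log$ for the binary logarithm.

**Definition 1** *A Boolean function satisfies $\langle A^\mu\rangle$ if any $\mu$ of its true vectors, not necessarily distinct, have a common unit coordinate. These functions form the class $F_8^\mu$, and the monotone ones form $F_7^\mu$. The dual classes are $F_4^\mu$ and $F_3^\mu$.*

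An *extension* of a pair of disjoint sets $T,F\subseteq E^n$ is a function equal to 1 on $T$ and to 0 on $F$. Let $r(T)$ be the least number of vectors of $T$ having no common unit coordinate, or $\infty$ if there is no such collection.

An extension in $F_8^\mu$ exists exactly when $r(T)>\mu$, and the indicator of $T$ is then such an extension. For $F_7^\mu$ we also need that no vector of $F$ lies above a vector of $T$, and we take the indicator of the upward closure of $T$.

**Definition 2** *For $\nu\ge\mu$, the problem $\mathrm{GAP}(\mu,\nu)$ has input $T\subseteq E^n$ with $|T|\le N$. The answer must be "yes" if $r(T)>\nu$, and "no" if $r(T)\le\mu$. Otherwise either answer is allowed.*

Thus $\mathrm{GAP}(\mu,\mu)$ is the problem $\mathrm{EXTENSION}(F_8^\mu)$ of [15].

**Definition 3** *An instance of $\mu$-OV consists of $\mu$ lists of $N$ vectors in $E^d$. A transversal is a choice of one member from each list. The question is whether there is a solution, that is, a transversal with no common unit coordinate.*

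We compare two exponents, both for bounded-error randomized algorithms.

- Let $\alpha_\mu$ be the infimum of all $a\ge1$ such that, for every constant $C$, $\mu$-OV with $d\le C\log N$ is solvable in time $O(N^a)$.
- Let $\gamma_\mu$ be the infimum of all $a\ge1$ such that, for every constant $c>0$, $\mathrm{GAP}(\mu,\mu+\lfloor c\log n\rfloor)$ is solvable in time $N^an^{O(1)}$.

The *$\mu$-OV hypothesis*, in the form used in [12], states that $\alpha_\mu=\mu$.

## 3 Post classes and margins of reliability

In the diagnostic example of [15], the true vectors are malignant cases and the unit coordinates are their attribute values. The number $r(T)$ is the size of the smallest group of malignant cases with nothing in common. A user who asks for reliability $\mu$ wants to know that $r(T)>\mu$.

A correct test for $\mathrm{GAP}(\mu,\nu)$ is informative on every input. The answer "yes" guarantees a rule of reliability $\mu$. The answer "no" guarantees that no rule of reliability $\nu$ exists. The margin thus measures how cautious the test may be, and we want to know how much caution pays for a smaller exponent.

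## 4 Extensions with a margin in $F_8$, $F_7$, $F_4$, and $F_3$

We state the results for $F_8$. The lower bounds apply to $F_7$ by taking $F=\emptyset$. The algorithms apply to $F_7$ after a monotonicity test costing $O(n|T||F|)$. Duality gives the results for $F_4$ and $F_3$.

We begin with the algorithm. A randomized saving in the exponent also follows by combining element sampling [6], [12] with the algorithm of [2]. The following deterministic method is a divide-and-conquer in the spirit of [9].

**Theorem 4** *Fix integers $\mu,p\ge2$, and let $\nu=\mu(\lfloor\log_pn\rfloor+1)$. Then $\mathrm{GAP}(\mu,\nu)$ is solvable in time $O(nN^{\log_p(p^\mu-1)})$.*

**Proof.** Assume $T\neq\emptyset$, and repeat vectors until $T$ is a list whose length is a power of $p$. We describe a procedure on $\mu$ lists of a common length $l$, first called on $\mu$ copies of $T$.

Look for a coordinate in which every list has at least $l/p$ ones. If there is none, halt the whole computation with "no". If there is one and $l=1$, return. Otherwise cut each list into $p$ equal blocks, the first of which has only ones in that coordinate. Call the procedure on the $p^\mu-1$ combinations of blocks other than the combination of first blocks. If all calls return, answer "yes".

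After "yes", a common unit coordinate has been found for every $\mu$-tuple, so $r(T)>\mu$. After "no", a random transversal of the current lists has any given coordinate as a common unit with probability less than $1/p$. Hence $\lfloor\log_pn\rfloor+1$ independent transversals have, on average, fewer than one common unit coordinate. So $r(T)\le\nu$.

The running time satisfies $t(l)\le(p^\mu-1)t(l/p)+O(ln)$, where $ln$ is the product of $l$ and $n$. Since $p^\mu-1>p$, the bound follows. ■

Taking $p$ large gives an exponent below $\mu$ for any margin $\mu+\lfloor c\log n\rfloor$. The main theorem shows that a logarithmic margin can be created from an exact instance at almost no cost in the exponent.

**Theorem 5** *Fix $\mu\ge2$, $C\ge1$ and $0<\delta\le1/2$. There are constants $c,\rho_0>0$ and a randomized algorithm with the following property. The input is a $\mu$-OV instance with $d\le C\log N$ and an integer $n=\rho\log N$, where $\rho_0\le\rho\le\log N$. In expected time $N^{1+\delta}(\log N)^{O(1)}$, the algorithm produces at most $N^\delta$ sets $T\subseteq E^n$, each of size at most $\mu N$. With probability tending to 1 as $N\to\infty$:*

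1. *if the instance has a solution, then $r(T)\le\mu$ for some $T$;*
2. *if it has none, then $r(T)>\mu+c\log\rho$ for every $T$.*

Denote the lists by $\Omega_1,\dots,\Omega_\mu$. We regard them as disjoint and call their members *items*. Let $\Omega$ be their union, and put

$$W=\mu N,\qquad h=\lfloor\tfrac12\log\log N\rfloor,\qquad D=\lceil24\mu^2/\delta\rceil,\qquad m=128D.$$

Constants may depend on $\mu$, $C$ and $\delta$ only, and $N$ is assumed large.

Each coordinate of $T$ will be the indicator of a random set of items. This set must never contain a certain fixed solution. When there is no solution, it should contain any prescribed $y\le h$ items with probability $e^{-O(y)}$. The constructions of [8] and [12] also use rejecting sets as coordinates, but they name each item by a hash value, which costs at least $\log y$ bits per item. We avoid this cost by means of random tables.

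**The protocol.** We use the following result of Karthik, Laekhanukit and Manurangsi [10], which builds on [1] and [14].

*For every $\mu\ge2$ and $\varepsilon>0$, and all large $d$, there is a protocol for $\mu$ players, each holding a vector in $E^d$, and a referee holding $\lfloor\varepsilon d\rfloor$ bits of advice. They share a random seed of $O(\log d)$ bits. Each player sends the referee one message, determined by the player's vector and the seed, whose length depends only on $\mu$ and $\varepsilon$. All computations take time polynomial in $d$. If the vectors have no common unit coordinate, some advice makes the referee accept for every seed. Otherwise, for every advice, the referee accepts with probability at most $1/2$.*

Pad the vectors with zeros so that $d=\lfloor C\log N\rfloor$, and take $\varepsilon=\delta/(2C)$. There are then at most $N^{\delta/2}$ advice strings. Repeat the protocol a constant number of times with the same advice, so that its error is at most $1/(4(2m)^{\mu-1})$. Let $\ell$ be the resulting message length. Until the end of Lemma 10, the advice is fixed.

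**The tables.** A *table of density $q$* has a row for each item and $L=\lceil3\ln W/(Dq^2)\rceil$ columns. Its entries are independent, and each equals 1 with probability $q$. We draw two tables. The first has density $q_1=1/m$. The second has a constant density $q_2\le q_1$, chosen in Lemma 9.

For a fixed table, let $X\in\{0,1\}^\Omega$ be a uniformly chosen column. For $Y\subseteq\Omega$, let $K(Y)$ be the relative entropy, in natural units, of the law of $X_Y$ with respect to independent bits of mean $q$. The table is *regular* if

$$K(Y)\le Dq^2|Y|\qquad\text{whenever }|Y|\le h. \tag{1}$$

Write $\mathrm{kl}(x,q)$ for the relative entropy between bits of means $x$ and $q$. For any ordering of $Y$, the chain rule gives

$$K(Y)=\sum_{y\in Y}\mathbf E\,\mathrm{kl}\big(\Pr[X_y=1\mid\text{earlier entries}],\,q\big). \tag{2}$$

All terms are nonnegative. By convexity, conditioning on less information cannot increase a term. We also use the standard bound $\mathrm{kl}(x,q)\ge(q-x)^2/(2q)$ for $x\le q$, in the form

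$$\mathrm{kl}(x,q)\ge q/8\qquad\text{for }x\le q/2. \tag{3}$$

**Lemma 6** *Each table is regular with probability at least $1-2/W$. For a fixed transversal, with probability at least $W^{-\delta/8}/e$, no column of the table has ones at two of its members.*

**Proof.** Let $|Y|=y$, where $1\le y\le h$. There are at most $(L+1)^{2^y}\le W$ possible laws for $X_Y$, since $2^h\le\sqrt{\log N}$ and $L=O(\log N)$. By the method of types [5], a law of relative entropy $K$ arises with probability at most $e^{-LK}$. So $Y$ violates (1) with probability at most $W^{1-3y}$. Summing over $Y$ gives at most $\sum_{y\ge1}W^{1-2y}\le2/W$.

A column has two ones on the transversal with probability at most $\mu^2q^2/2\le1/2$. The probability that no column does is therefore at least $\exp(-\mu^2q^2L)\ge W^{-\delta/8}/e$. ■

In Lemmas 7–10, both tables are fixed and regular. Call two distinct items $y,z$ *partners* if $\Pr[X_y=X_z=1]<q_1^2/8$ in the first table.

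**Lemma 7** *If $1\le|Y|\le h$, then more than half of the items of $Y$ have fewer than $2m$ partners in $Y$.*

**Proof.** Suppose otherwise, and write $q=q_1$. In a random ordering of $Y$, an item with at least $2m$ partners is preceded by at least $m$ of them with probability greater than $1/2$. Fix an ordering in which this happens to more than $|Y|/4$ items.

Let $y$ be such an item, let $Z$ consist of $m$ earlier partners, and let $H$ be the event $X_Z\ne0$. For independent bits, this event has probability $1-(1-1/m)^m\ge1/2$. If $\Pr[H]\le1/4$, then data processing and (3) give $K(Z)\ge1/16$. But (1) gives $K(Z)\le Dq^2m=1/128$. Hence $\Pr[H]>1/4$.

By the definition of partners, $\Pr[H\text{ and }X_y=1]<mq^2/8=q/8$. Therefore $\Pr[X_y=1\mid H]<q/2$, and the term of $y$ in (2) is at least $q/32$. It follows that $K(Y)>q|Y|/128=Dq^2|Y|$, contrary to (1). ■

**The random box.** A *probe* consists of a random seed for the protocol and $t$ uniformly chosen columns from each table, all independent. The constant $t$ is chosen in Lemma 9. The probe *refutes* a transversal if the referee rejects its messages, or if one of the $2t$ columns has ones at two of its members.

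Put $k=\mu^2\,2^{\mu2^\ell}+1$. A *random box* is a subset of $\Omega$ generated as follows.

1. Draw a probe. With probability $1/(2k)$, also generate $k$ independent random boxes recursively. Otherwise generate none.
2. Define the *signature* of an item to consist of its message, its entries in the $2t$ columns, and its membership bits in the recursive boxes. There are only constantly many possible signatures.
3. For each $j\le\mu$, independently choose a uniformly random set $P_j$ of possible signatures.
4. Check that every tuple in $P_1\times\dots\times P_\mu$ has rejected messages, or two ones in the same column, or all its membership bits equal to 1 for some recursive box.
5. If the check succeeds, output the items of each $\Omega_j$ whose signatures lie in $P_j$. Otherwise output $\emptyset$.

The mean number of recursive calls is $1/2$. So the procedure ends almost surely, in expected time $N(\log N)^{O(1)}$. Induction on the recursion gives the following property:

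$$\text{a transversal that no probe refutes is never contained in a box.} \tag{4}$$

For $Y\subseteq\Omega$, define $\operatorname{cost}(Y)=-\ln\Pr[\text{the box contains }Y]$. In particular, $\operatorname{cost}(\emptyset)=0$.

**Lemma 8** *Let $Y\subseteq\Omega$. Suppose that, with probability at least $\pi$ over the probe, there are at most $k$ sets of total cost at most $\lambda$ such that every transversal in $Y$ is refuted by the probe or lies in one of these sets. The sets may depend on the probe. Then*

$$\operatorname{cost}(Y)\le\lambda+\ln(1/\pi)+O(1).$$

**Proof.** Given such a probe, add empty sets until there are exactly $k$. With probability at least $e^{-\lambda}/(2k)$, recursive boxes are generated and contain the respective sets. With constant probability, each $P_j$ is then exactly the set of signatures occurring in $Y\cap\Omega_j$. In that case every tuple in step 4 comes from a transversal in $Y$. So the check succeeds, and the output contains $Y$. ■

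For subsets $A,B$ of two different lists, let $[A,B]$ be the union of $A$, $B$ and the other $\mu-2$ lists. The next lemma is the central step. It uses a sequential coupling of the kind introduced by Marton [13], and the orthogonal decomposition of Efron and Stein [7].

**Lemma 9** *The constants $q_2$ and $t$ can be chosen so that the following holds for some constant $C_1$. Let $A,B$ be nonempty subsets of different lists, with $|A|+|B|\le h$. If no item of $A$ has a partner in $B$, then*

$$\operatorname{cost}([A,B])\le C_1\sqrt{|A||B|}.$$

**Proof.** We first choose the constants, all of which depend only on $D$. Let $\eta=10^{-6}/D$. Take $u$ with $(1-q_1^2/8)^u\le\eta$, and let $M=2^u$. Let $q=q_2\le q_1$ be the reciprocal of an integer, so small that

$$160Dq\le10^{-4},\qquad16D\sqrt{20Mq}\le10^{-4}.$$

Put $s=20/q$ and $J=2sM$. Take $w$ with $J(1-q/2)^w\le1/64$, and let $t=\max(u,Jw)$.

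We use induction on $|A|+|B|$. By symmetry, assume $|A|\le|B|$. Below, $X$ and $K$ refer to the second table.

*Step 1: generating patterns from independent variables.* Order $A$, and let $U=(U_a)_{a\in A}$ be independent and uniform in $[0,1)$. Define a *pattern* $\xi(U)\in\{0,1\}^A$ one entry at a time. Set $\xi_a=1$ if $U_a$ is less than the conditional probability that $X_a=1$, given that the earlier entries of $X$ equal those of $\xi$. Then $\xi(U)$ has the law of $X_A$.

The event "$U_a<q/2$ and $\xi_a=0$" requires this conditional probability to be below $q/2$. As $U_a$ is independent of the earlier entries, (1)–(3) give

$$\sum_{a\in A}\Pr[U_a<q/2,\ \xi_a=0]\le\frac q2\cdot\frac8q\,K(A)\le4Dq^2|A|. \tag{5}$$

Say that $\xi$ *blocks* $b\in B$ if $\Pr[X_b=1\mid X_A=\xi]<q/2$. Let $\theta_b(U)$ be the indicator that $\xi(U)$ blocks $b$, and let $\beta_b=\mathbf E\theta_b$. Apply (2) to $A\cup B$, with $A$ first, and keep only the conditioning on $X_A$ in the terms of $B$. This gives

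$$\sum_{b\in B}\beta_b\le\frac8q\,K(A\cup B)\le16Dq|B|. \tag{6}$$

*Step 2: dividing $A$ into classes.* The first $u$ columns that the probe takes from the first table divide $A$ into $M$ classes, some possibly empty, according to their entries. Call a class *open for $b$* if none of these columns has a one both on the class and at $b$. Since $a\in A$ and $b\in B$ are not partners, the class of $a$ is open for $b$ with probability at most $\eta$.

Write $\theta_b=\sum_{S\subseteq A}\theta_{b,S}$ for the Efron–Stein decomposition. Its terms are orthogonal, and $\mathbf E[\theta_b\mid U_\sigma]=\sum_{S\subseteq\sigma}\theta_{b,S}$ for every $\sigma\subseteq A$. The decomposition does not depend on the probe. A nonempty $S$ lies in at most one class. It lies in a class open for $b$ with probability at most $\eta$, as we see by considering any one member of $S$. Averaging over the probe therefore gives

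$$\mathbf E\sum_{\sigma\text{ open for }b}\operatorname{Var}\big(\mathbf E[\theta_b\mid U_\sigma]\big)\le\eta\sum_{S\ne\emptyset}\|\theta_{b,S}\|_2^2\le\eta\beta_b. \tag{7}$$

*Step 3: choosing the patterns.* A *trial* is the following auxiliary experiment. Draw $U$. For each class $\sigma$, form two copies of $U$, keeping the entries in $\sigma$ and independently redrawing all the others. Apply $\xi$ to both copies. We perform $s$ independent trials. They give $J$ patterns, each with the law of $X_A$.

Call $a\in A$ *served* if, in some trial, both patterns of its class have a one at $a$. Let $A'$ be the set of unserved items. If $a$ is unserved, then either $U_a\ge q/2$ in every trial, or the event in (5) occurs for one of the $2s$ copies belonging to its class. Hence

$$\mathbf E|A'|\le\big((1-q/2)^s+8sDq^2\big)|A|\le(e^{-10}+160Dq)|A|<|A|/1000.$$

Let $B'$ consist of those $b$ for which, in some trial, both patterns of some class open for $b$ block $b$. For a fixed class $\sigma$ and a fixed trial, both patterns block $b$ with probability

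$$\mathbf E\big(\mathbf E[\theta_b\mid U_\sigma]^2\big)=\beta_b^2+\operatorname{Var}\big(\mathbf E[\theta_b\mid U_\sigma]\big).$$

By (7), and since $\min(1,x^2)\le x$ for $x\ge0$, the probability over the probe and the trials satisfies

$$\Pr[b\in B']\le\min(1,\ sM\beta_b^2+s\eta\beta_b)\le(\sqrt{sM}+s\eta)\beta_b.$$

Now (6) gives

$$\mathbf E|B'|\le(16D\sqrt{20Mq}+320D\eta)|B|<|B|/1000.$$

Call a pattern $\xi$ *rare* if $\Pr[X_A=\xi]<2^{-|A|}/(100J)$. The probability that any of the $J$ patterns is rare is at most $1/100$. By Markov's inequality, with probability greater than $1/2$ we have

$$|A'|\le|A|/16,\qquad|B'|\le|B|/32,\qquad\text{and no pattern is rare.} \tag{8}$$

So for at least half of the choices of the $u$ columns, some outcome of the trials satisfies (8). For each such choice, fix one such outcome.

*Step 4: finding the patterns in the probe.* Assign $w$ of the probe's columns from the second table to each of the $J$ patterns. With probability at least

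$$\big(2^{-|A|}/(100J)\big)^{Jw}=e^{-O(|A|)},$$

each of these columns agrees on $A$ with its assigned pattern. Condition on this event. The columns remain independent.

Call $b$ *missed* if some pattern does not block $b$, and yet all $w$ columns assigned to it vanish at $b$. This has probability at most $J(1-q/2)^w\le1/64$. So, with conditional probability at least $1/2$, at most $|B|/32$ items are missed. Adding them to $B'$ gives a set $B''$ with $|B''|\le|B|/16$.

Let $a\in A\setminus A'$ and $b\in B\setminus B''$. If the class of $a$ is not open for $b$, a column from the first table has ones at both items. If it is open, take a trial that serves $a$. Both patterns of its class have a one at $a$, and at least one of them does not block $b$. Some column assigned to that pattern has ones at both items. In either case, the probe refutes every transversal through $a$ and $b$.

Thus, with probability $e^{-O(|A|)}$ over the probe, every unrefuted transversal in $[A,B]$ lies in $[A',B]$ or $[A,B'']$. Omit the first set if $A'$ is empty, and the second if $B''$ is empty. By induction, each remaining set costs at most $\frac14C_1\sqrt{|A||B|}$. Lemma 8 gives

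$$\operatorname{cost}([A,B])\le C_0|A|+\tfrac12C_1\sqrt{|A||B|},$$

where $C_0$ does not depend on $C_1$. Since $|A|\le\sqrt{|A||B|}$, we may take $C_1=2C_0$. ■

We now pass from two lists to all $\mu$ lists.

**Lemma 10** *There is a constant $C_2\ge1$ such that, if the instance has no solution, then $\operatorname{cost}(Y)\le C_2|Y|$ whenever $|Y|\le h$.*

**Proof.** We use induction on $|Y|$, the empty set being trivial. Call an item of $Y$ *light* if it has fewer than $2m$ partners in $Y$. Given the seed, call a light item $y$ *settled* if the referee rejects every transversal consisting of $y$ and $\mu-1$ of its partners in $Y$.

There are at most $(2m)^{\mu-1}$ such transversals, and none is a solution. So a light item is unsettled with probability at most $1/4$. With probability at least $1/2$, at least half of the light items are settled. Fix such a seed, and let $Y'$ be $Y$ without its settled items. By Lemma 7, $|Y'|\le3|Y|/4$.

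The *profile* of a settled item records its own list and the set of pairs (list, message) occurring among its partners in $Y$. There are at most $\mu2^{\mu2^\ell}$ profiles. Let $A_\tau$ be the set of settled items with profile $\tau$. For each other list $\Omega_j$, let $B_{\tau,j}$ consist of the items of $Y\cap\Omega_j$ whose pair (list, message) is absent from $\tau$. No item of $A_\tau$ has a partner in $B_{\tau,j}$. When both sets are nonempty, Lemma 9 gives

$$\operatorname{cost}([A_\tau,B_{\tau,j}])\le C_1|Y|.$$

Consider a transversal in $Y$ that does not lie in $Y'$. It contains a settled item $y$, say of profile $\tau$. If it meets some $B_{\tau,j}$, it lies in $[A_\tau,B_{\tau,j}]$. Otherwise, each of its other members can be replaced by a partner of $y$ from the same list with the same message. The referee rejects the new transversal, and hence also the original one.

We have used at most $k$ sets, including $Y'$. Lemma 8 and the induction hypothesis give

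$$\operatorname{cost}(Y)\le\tfrac34C_2|Y|+kC_1|Y|+O(1).$$

This is at most $C_2|Y|$ for a sufficiently large $C_2$. ■

**Proof of Theorem 5.** For each advice string, perform $\lfloor N^{\delta/2}\rfloor$ independent runs. In a run, draw the two tables and then $n$ independent boxes. Associate with each item its vector of membership bits in these boxes, and let $T$ be the set of these vectors. The bounds on the number of sets, their size and the expected time follow.

Suppose there is a solution, and consider advice for which the referee always accepts it. By Lemma 6, with probability at least $W^{-\delta/4}/e^2$, no column of either table has two ones on this solution. With probability $1-o(1)$, this happens in one of the runs for that advice. In such a run no probe refutes the solution. By (4), no box contains it, so $r(T)\le\mu$.

Suppose there is no solution. By Lemma 6, all tables in all runs are regular with probability $1-O(N^\delta/W)$. Put $c=1/(4C_2)$ and $\nu=\mu+\lfloor c\log\rho\rfloor$. Since $\rho\le\log N$, we have $\nu\le h$ for large $N$. With regular tables, Lemma 10 shows that a box contains any given $\nu$ items with probability at least $e^{-C_2\nu}$. For $\rho_0$ large enough,

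$$ne^{-C_2\nu}\ge e^{-C_2\mu}\sqrt\rho\,\log N\ge(\nu+1)\ln W.$$

The probability that some $\nu$ items lie together in none of the $n$ boxes is therefore at most $W^\nu W^{-\nu-1}=1/W$. A union bound over the runs shows that, with probability $1-o(1)$, every $T$ has $r(T)\ge\nu+1>\mu+c\log\rho$. ■

Theorem 5 determines the limiting exponent of the problem with a margin. The reverse inequality below is the element-sampling argument of [6], also used in [12].

**Theorem 11** *For every $\mu\ge2$, we have $\gamma_\mu=\alpha_\mu$.*

**Proof.** Let $a>\gamma_\mu$ and $0<\delta\le1/2$. For any $C$, apply Theorem 5 with $n=\lfloor\log^2N\rfloor$. For large $N$ we have $\log\rho\ge\frac13\log n$. Run an algorithm for $\mathrm{GAP}(\mu,\mu+\lfloor\frac c3\log n\rfloor)$ on every set produced, reducing its error by repetition. Report a solution if some answer is "no". This solves $\mu$-OV with bounded error in expected time $N^{a+\delta}(\log N)^{O(1)}$, and truncation makes the time bound worst-case. Hence $\alpha_\mu\le\gamma_\mu$.

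Conversely, let $a>\alpha_\mu$ and $c>0$. Take an integer $p\ge2$ with $\mu/\log p\le c$. We build a collection of vectors from $T$ and maintain its set $I$ of common unit coordinates, initially all $n$.

In each round, sample $\lceil p(\mu+1)\ln N\rceil$ coordinates independently from $I$. Solve $\mu$-OV on $\mu$ copies of $T$ restricted to the sample. If there is no solution, then $r(T)>\mu$, and we answer "yes". Otherwise find a solution by repeatedly halving the lists, using $O(\log N)$ further calls. If it has at most $|I|/p$ common unit coordinates in $I$, add it to the collection. If it has more, discard it.

A fixed tuple with more than $|I|/p$ common unit coordinates in $I$ is a solution on the sample with probability at most $N^{-\mu-1}$. So a round ends in a discard with probability at most $1/N$. After at most $\lfloor\log_pn\rfloor+1$ additions, $I$ is empty. Then $r(T)\le\mu+\lfloor c\log n\rfloor$, and we answer "no". With error reduction and truncation, the time is $N^a(n\log N)^{O(1)}$. Hence $\gamma_\mu\le\alpha_\mu$. ■

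**Corollary 12** *Fix $\mu\ge2$ and an integer function $\nu(n)\ge\mu$.*

1. *If $\nu(n)=\Omega(\log n)$, then $\mathrm{GAP}(\mu,\nu(n))$ has a deterministic $O(nN^{\mu-\delta})$ algorithm for some $\delta>0$.*
2. *If $\nu(n)=o(\log n)$ and the $\mu$-OV hypothesis holds, then it has no randomized $N^{\mu-\delta}n^{O(1)}$ algorithm for any $\delta>0$.*

**Proof.** Bounded values of $n$ can be treated by exhaustive search. The first statement then follows from Theorem 4 with $p$ large. An algorithm as in the second statement would solve $\mathrm{GAP}(\mu,\mu+\lfloor c\log n\rfloor)$ for every $c>0$. Theorem 11 would then give $\alpha_\mu=\gamma_\mu<\mu$. ■

## 5 Conclusion

We have determined, under the $\mu$-OV hypothesis, the order of the reliability margin needed to lower the exponent of the consistency test of [15]. Every positive multiple of $\log n$ suffices, and no margin of smaller order does. Without any hypothesis, the limiting exponent for small logarithmic margins equals the exponent of exact $\mu$-OV in logarithmic dimension.

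Our tables have $O(\log N)$ columns, so they can imitate independent bits on only $O(\log\log N)$ items. This is why the hard instances have few variables. It remains open whether a margin of order $\log n$ is also necessary when $n$ is a small power of $N$. It would also be of interest to find the best dependence of $c$ on $\delta$ in Theorem 5, and to make the reduction deterministic.
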